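# What Risk-Aware Control Barrier Functions Can Certify: A Minimum-Fuel Converse Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-aware control barrier function (RA-CBF) bounds the probability of leaving a safe set by time $T$ by a Wiener level-crossing probability. We ask how small a good choice of barrier can make this bound. For a Lipschitz closed loop, a bounded safe set and a given initial state, we prove that the infimum over time-varying barriers is $\mathrm{erfc}(F/\sqrt{2T})$. Here $F$ is the least expected fuel ($L^1$ effort) with which an adversary in the noise channel can bring the state arbitrarily close to failure by time $T$. The noise may be degenerate. For time-invariant barriers, nondegenerate noise and a connected safe set, the same formula holds with the deadline imposed only in expectation. We deduce that, under a fixed feedback, one time-varying barrier beats any cascade of barriers. In a small-noise braking problem of relative degree $n$, the best certificate is, on the logarithmic scale, only the $(2n-1)$-th root of the true risk. For every Lipschitz feedback, letting the barrier depend on a second integrator that tracks variance closes the gap.

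## I. Introduction

When a safety certificate falls short of a specification, the designer needs to know whether to blame the controller, the barrier or the method. Control barrier functions [2] give sufficient conditions for safety, and converse theorems tell these three causes apart.

For stochastic systems, the standard certificates constrain the generator of the barrier pointwise [3], [4]. Xue [7] proved that time-varying certificates of this type recover the exact finite-horizon risk, for nondegenerate noise and a smooth boundary. The RA-CBFs of Black et al. [1] work differently. They put a budget on the *integral* of the generator, bound the barrier's noise sensitivity by a constant $\eta$, and apply a level-crossing formula. The idea has been carried over to stabilization [5], and noise-sensitive bounds also exist in discrete time [6]. To our knowledge, the risk levels that RA-CBFs can certify have not been characterized.

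Our answer involves the least effort needed to cause failure. So, Yu and Fan [8] use such a quantity as a barrier for deterministic systems. Our tools are classical: the link between gradient constraints and singular control [9, Ch. VIII], its counterpart for constrained martingale integrands [10], duality with smooth subsolutions [11], and Krylov's method of shaking the coefficients [12]. For Lipschitz dynamics, a compact convex input set, a bounded safe set and a given initial state, our contributions are as follows.

- We determine the best risk that a time-varying RA-CBF can certify under a given Lipschitz feedback, with no assumption of ellipticity or boundary regularity (Theorem 1). One such barrier always improves on the cascade construction of [1] (Theorem 3).
- For nondegenerate noise and a connected safe set, we determine the best risk that a time-invariant RA-CBF can certify over all controllers, including those with memory (Theorem 2).
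- Under a regularity condition on the exit problem, we compute the fraction of the small-noise risk exponent that RA-CBFs capture (Theorem 4). In a braking problem it is $1/(2n-1)$ (Proposition 2).
- We show that a variance budget in place of $\eta$ makes the level-crossing method lossless for every Lipschitz feedback (Theorem 5).

## II. Preliminaries and Problem Formulation

Euclidean and Frobenius norms are written $|\cdot|$, and $\|\cdot\|_i$ is the norm of $L^i[0,T]$. We write $L_\sigma\phi=\frac{\partial\phi}{\partial x}\sigma$, and likewise $L_f\phi$ and $L_g\phi$. The horizon $T>0$ is fixed, and
$$\Psi(m)=\mathrm{erfc}\big(m/\sqrt{2T}\big),\qquad \mathrm{erfc}=1-\mathrm{erf}.$$
By the reflection principle, $\Psi(m)$ is the probability that a scalar Wiener process reaches $m\ge0$ by time $T$. We set $\Psi(\infty)=0$, $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

### A. Preliminaries

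Consider the system
$$dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sigma(x_t)\,dw_t ,\tag{1}$$
where $w$ is a standard $q$-dimensional Wiener process and $f,g,\sigma$ are bounded and Lipschitz on $\mathbb R^n$. The safe set $S$ is bounded and open, so locally Lipschitz coefficients can be cut off away from $\bar S$. We fix $x_0\in S$ and put $d(x)=\mathrm{dist}(x,S^c)$. The exit time from $S$ is $\tau$, and the *risk* is $\rho=P(\tau\le T)$.

The input set $\mathcal U$ is compact and convex. A *controller* is any progressively measurable $\mathcal U$-valued process. A *feedback* is a controller $u_t=k(x_t)$ with $k$ Lipschitz, and we then write $b=f+gk$. For $\phi\in C^{1,2}([0,T]\times\mathbb R^n)$, let
$$\Gamma_\phi=\partial_t\phi+L_f\phi+L_g\phi\,u+\tfrac12\mathrm{Tr}\big(\sigma^\top\partial_x^2\phi\,\sigma\big).$$
Under a feedback, $\Gamma_\phi$ is evaluated at $u=k(x)$, and $\mathcal A\phi=\Gamma_\phi-\partial_t\phi$.

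A *barrier* is a function $B\ge0$ of class $C^{1,2}$ with $\{B(t,\cdot)<1\}=S$ for every $t$. It is *static* if it does not depend on $t$. Put $\gamma=B(0,x_0)$ and $I_L(t)=\int_0^t\Gamma_B(s,x_s,u_s)\,ds$.

**Definition 1** (after [1]). A barrier $B$ is a **RA-CBF with margin** $m>0$ under a given controller if, for some $\eta>0$ with $|L_\sigma B|\le\eta$ on $[0,T]\times S$, almost surely
$$h_t:=1-\gamma-m\eta-I_L(t)\ge0\quad\text{for all }t\le T\wedge\tau .\tag{2}$$
Its *certified risk* is $\Psi(m)$.

In [1], (2) is enforced through
$$\Gamma_B\le\alpha(h_t),\tag{3}$$
with $\alpha\in\mathcal K_\infty$ Lipschitz. Our impossibility results use only (2), while the barriers constructed in Theorem 1 also satisfy (3).

It is convenient to normalize by $H=(1-B)/\eta$. Then $H$ is positive exactly on $S$, and Definition 1 reads
$$|L_\sigma H|\le1\ \text{ on }S,\qquad H(0,x_0)+\int_0^t\Gamma_H\,ds\ge m\ \text{ for }t\le T\wedge\tau .\tag{4}$$
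Conversely, any such $H\in C^{1,2}$ gives the RA-CBF $B=1-H/\max H$.

The case $v=0$ of the next lemma is the risk bound $\rho\le\Psi(m)$.

**Lemma 1.** *Suppose a RA-CBF has margin $m$ under some controller. Let $v:[0,T]\to\mathbb R^q$ be bounded and deterministic, and let $P^v$ be the Girsanov measure under which $w_t-\int_0^tv\,ds$ is a Wiener process. Then*
$$P^v(\tau\le T)\le\Psi\big((m-\|v\|_1)_+\big).$$

*Proof.* Since $P^v$ is equivalent to $P$, (4) holds under $P^v$. Itô's formula gives $H(t,x_t)\ge m-\|v\|_1+M_t$ for $t\le T\wedge\tau$, where $M$ is a continuous $P^v$-martingale with $M_0=0$ and $\langle M\rangle_t\le t$. Exit therefore forces $M_\tau\le-(m-\|v\|_1)$. By the Dambis–Dubins–Schwarz theorem [13, Sec. 3.4], $M_t$ is a Wiener process evaluated at time $\langle M\rangle_t\le T$. The reflection principle gives the claim. ∎

**Remark 1.** The bound printed in [1] has $\eta T$ where ours has $\eta\sqrt T$. The two agree at $T=1$, and ours is stronger for $T>1$. The printed form cannot hold for all $T<1$, because a change of time unit makes $\eta T$ arbitrarily small without changing the risk. The $\sqrt T$ scaling is also the one used in [5].

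### B. Problem Formulation

**Example 1.** The robot of [1] obeys $dx=u\,dt+0.003\,dw$ in the unit disc, with $|x_0|=1/\sqrt2$ and $T=1$. The barrier $B=|x|^2$ has margin at most $0.5/0.006\approx83.3$. Other barriers describe the same disc and may do better. Yet (4) forces $m\le d(x_0)/0.003\approx97.6$ for all of them, however powerful the actuator.

The choice of barrier thus matters, but there is a ceiling. We want to locate that ceiling in general.

**Problem 1.** *Determine the supremum of the margins of all RA-CBFs for (1), and compare the resulting certified risk with $\rho$.*

## III. Optimal Risk-Aware Control Barrier Functions

Fix a feedback $k$. An *attack* consists of a bounded, progressively measurable, $\mathbb R^q$-valued process $v$ and a bounded stopping time $\theta$, on any filtered probability space carrying a Wiener process $w$. The attacked state and the expected fuel are
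$$dy_t=\big(b(y_t)+\sigma(y_t)v_t\big)dt+\sigma(y_t)\,dw_t,\quad y_0=x_0,\qquad J=\mathbb E\int_0^\theta|v_t|\,dt .\tag{5}$$

**Definition 2.** The **fuel to failure** with a sure deadline and with a mean deadline are
$$F_{\rm sure}(k)=\lim_{\delta\downarrow0}\ \inf\{J:\ \theta\le T,\ \mathbb E\,d(y_\theta)\le\delta\},$$
$$F_{\rm mean}(k)=\lim_{\delta\downarrow0}\ \inf\{J:\ \mathbb E\theta\le T,\ \mathbb E\,d(y_\theta)\le\delta\}.$$

We need two lemmas. The first is a stability estimate that remains valid for nearly impulsive attacks.

**Lemma 2.** *Let $(v,\theta)$ be an attack, let $A_t=\int_0^t(1+|v|)\,ds$, and suppose $\mathbb EA_\theta\le K$. Let $dZ=a\,dt+\Sigma\,dw$, where*
$$|Z_0|\le\nu,\qquad|a|\le L(1+|v|)(|Z|+\nu),\qquad|\Sigma|\le L(|Z|+\nu).$$
*Then $\mathbb E\min(1,|Z_\theta|)\le\omega(\nu)$, where $\omega$ depends only on $K$ and $L$, and $\omega(\nu)\to0$ as $\nu\downarrow0$.*

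*Proof.* Let $C=4L+2L^2$. By Itô's formula, $e^{-CA_t}(|Z_t|^2+\nu^2)$ is a nonnegative supermartingale. Hence $\mathbb E[|Z_\theta|^2;A_\theta\le N]\le2e^{CN}\nu^2$ for each $N>0$. Since $P(A_\theta>N)\le K/N$, we may take $\omega(\nu)=\inf_{N>0}(\sqrt2e^{CN/2}\nu+K/N)$. ∎

The second lemma turns a lower bound on the cost of attacks into a smooth barrier.

**Lemma 3.** *Let $\psi\ge0$ be Lipschitz with compact support in $S$. Let either* (a) *$\beta=0$ and $N=T$, or* (b) *$\beta>0$ and $N=\infty$. Suppose that*
$$J+\beta\,\mathbb E\theta+\mathbb E\psi(y_\theta)\ge a\quad\text{for all attacks with }\theta\le N.\tag{6}$$
*Then for each $\xi>0$ there is a nonnegative $H\in C^{1,2}$, positive exactly on $S$ and static in case* (b)*, such that*
$$H(0,x_0)\ge a-\xi,\qquad H\le\max\psi+\xi,\qquad\Gamma_H\ge-\beta-\xi,\qquad|L_\sigma H|\le1 .$$
*If (6) is assumed only for attacks with $v=0$, the conclusion holds without the last inequality.*

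*Proof.* We shake the coefficients, following [12].

*Step 1: a perturbed value function.* Let $0<\nu<\mathrm{dist}(\mathrm{supp}\,\psi,S^c)$. A *strategy* $\pi=(v,\theta,e)$ is an attack on the canonical Wiener space, together with a progressively measurable $\mathbb R^n$-valued process $e$ with $|e|\le\nu$. It drives
$$dz=\big(b(z+e)+\sigma(z+e)v\big)dt+\sigma(z+e)\,dw,\qquad z_0=x .\tag{7}$$
For $s\in[0,\infty]$, define
$$C_\pi(s,x)=\mathbb E\Big[\int_0^{\theta\wedge s}(|v|+\beta)\,dt+\psi(z_{\theta\wedge s})\Big],\qquad W=\inf_\pi C_\pi .$$
Each $C_\pi$ is bounded and continuous, so $W$ is upper semicontinuous and hence Borel. Also, $W$ is nonincreasing in $s$, and $0\le W(s,x)\le\psi(x)$.

In computing $W(N,x)$ we may restrict to strategies with $\theta\le N$ and cost at most $\max\psi$. These satisfy $\mathbb EA_\theta\le K$, with $K=\max\psi+T$ in case (a) and $K=(1+1/\beta)\max\psi$ in case (b). If $|x-x_0|\le\nu$, Lemma 2 applies to $Z=z-y$, where $y$ solves (5) with the same $v$. Thus $\mathbb E|\psi(z_\theta)-\psi(y_\theta)|\to0$ as $\nu\downarrow0$, uniformly over these strategies. By (6), we can fix $\nu$ so that
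$$W(N,x)\ge a-\xi/2\quad\text{whenever }|x-x_0|\le\nu .\tag{8}$$

*Step 2: dynamic programming.* For constant $v$ and $e$, we claim that
$$W(s+t,x)\le(|v|+\beta)t+\mathbb E\,W(s,z_t).\tag{9}$$
By the Lindelöf property, $W(s,\cdot)=\inf_jC_{\pi_j}(s,\cdot)$ for some sequence $\pi_j$. Use $(v,e)$ on $[0,t]$. Then use whichever of $\pi_1,\dots,\pi_l$ is cheapest at $z_t$, driven by the increments of $w$ after time $t$. This proves (9) with $\min_{j\le l}C_{\pi_j}$ in place of $W$ on the right. Dominated convergence as $l\to\infty$ gives (9).

Let $y^x$ solve the equation in (5) from $x$ with this constant $v$. Then $y^x-e$ solves (7) from $x-e$, so
$$W(s+t,x-e)\le(|v|+\beta)t+\mathbb E\,W(s,y_t^x-e).\tag{10}$$

*Step 3: smoothing.* Let $0<\Delta<T$. Take smooth probability densities $\zeta_1$ and $\zeta_2$, compactly supported in $(0,\Delta)$ and $\{|e|<\nu\}$ respectively, and set
$$G(s,x)=\iint W(s+r,x-e)\,\zeta_1(r)\zeta_2(e)\,dr\,de .$$
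The function $G$ is smooth, lies in $[0,\max\psi]$, and vanishes for $x\notin S$. Its spatial derivatives are bounded independently of $\Delta$. Averaging (10) gives $G(s+t,x)\le(|v|+\beta)t+\mathbb EG(s,y^x_t)$. Subtract $G(s,x)$, divide by $t$ and let $t\downarrow0$ to obtain
$$\partial_sG\le\beta+\mathcal AG+|v|+L_\sigma G\,v\qquad\text{for all }v\in\mathbb R^q,$$
where the left side is zero when $s=\infty$. Taking $|v|$ large shows that $|L_\sigma G|\le1$. Taking $v=0$ shows that $\partial_sG\le\beta+\mathcal AG$.

In case (b), let $H_1=G(\infty,\cdot)$, so that $\Gamma_{H_1}\ge-\beta$. In case (a), let $H_1(t,x)=G(\kappa(T-t),x)$ with $\kappa=1-\Delta/T$. For small $\Delta$,
$$\Gamma_{H_1}=-\kappa\,\partial_sG+\mathcal AG\ge(\Delta/T)\,\mathcal AG\ge-\xi/2 .$$
In both cases, (8) and monotonicity in $s$ give $H_1(0,x_0)\ge a-\xi/2$.

*Step 4: positivity.* Since $S$ is open, some smooth $\chi\ge0$ is positive exactly on $S$. For small $\delta>0$, the function $H=(H_1+\delta\chi)/(1+\delta\max|L_\sigma\chi|)$ has all the required properties.

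For the last assertion, impose $v=0$ throughout. ∎

We can now state the main result.

**Theorem 1.** *Let $k$ be a feedback.*

1. *The supremum of the margins of RA-CBFs under $k$ is $F_{\rm sure}(k)$. Equivalently, the infimum of the certified risks is $\mathrm{erfc}\big(F_{\rm sure}(k)/\sqrt{2T}\big)$.*
2. *Every $m\in(0,F_{\rm mean}(k))$ is the margin of a static RA-CBF under $k$.*

*Both statements remain true if the barriers are also required to satisfy (3), at all $x\in S$, with a linear $\alpha$.*

*Proof.* *Upper bound.* Let $H$ satisfy (4), and consider an attack with $\theta\le T$. By Girsanov's theorem and uniqueness in law, $y$ and $x$ have equivalent laws on $[0,T]$. Under a feedback, the integral inequality in (4) is a property of the path, so it also holds along $y$.

Let $\theta'$ be the minimum of $\theta$ and the exit time of $y$ from $S$. Itô's formula gives
$$\mathbb EH(\theta',y_{\theta'})\ge H(0,x_0)+\mathbb E\int_0^{\theta'}\Gamma_H\,dt-J\ge m-J .\tag{11}$$
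For each $\xi>0$, uniform continuity gives a $\lambda$ with $H\le\xi+\lambda d$ on $[0,T]\times\bar S$. Also $H(\theta',y_{\theta'})=0$ when $\theta'<\theta$. Hence $J\ge m-\xi-\lambda\,\mathbb Ed(y_\theta)$. Letting $\delta\downarrow0$ in Definition 2, and then $\xi\downarrow0$, yields $F_{\rm sure}\ge m$.

*Time-varying barriers.* Let $0<m<a<F_{\rm sure}$. There is $\delta>0$ such that $\theta\le T$ and $\mathbb Ed(y_\theta)\le\delta$ imply $J\ge a$. With $\lambda=a/\delta$, every attack with $\theta\le T$ therefore satisfies $J+\lambda\mathbb Ed(y_\theta)\ge a$.

Apply Lemma 3(a) with $\psi=(\lambda d-\xi)_+$ and with $a-\xi$ in place of $a$. It gives $H(0,x_0)\ge a-2\xi$ and $\Gamma_H\ge-\xi$. For small $\xi$,
$$H(0,x_0)+\int_0^t\Gamma_H\,ds\ge a-(2+T)\xi>m\qquad(t\le T),\tag{12}$$
which proves (4).

*Static barriers.* Let $0<m<a<F_{\rm mean}$, and let
$$\mathcal C=\{(J,\mathbb E\theta,\mathbb Ed(y_\theta)):\text{all attacks}\}+[0,\infty)^3 .$$
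This set is convex, because an initial coin toss can select between two attacks.

Its closure does not contain $(a,T,0)$. Otherwise there would be attacks with $\limsup J\le a$, $\limsup\mathbb E\theta\le T$ and $\mathbb Ed(y_\theta)\to0$. Aborting these at time zero with a suitable vanishing probability would enforce $\mathbb E\theta\le T$ and show that $F_{\rm mean}\le a$.

Strict separation now gives $\kappa,\beta,\lambda\ge0$ with
$$\inf\big(\kappa J+\beta\mathbb E\theta+\lambda\mathbb Ed(y_\theta)\big)>\kappa a+\beta T .$$
The inequality survives a small increase of $\kappa$ and $\beta$, so after rescaling we may assume $\kappa=1$ and $\beta>0$. Lemma 3(b), with $\psi=(\lambda d-\xi)_+$, gives a static $H$ with $H(x_0)\ge a+\beta T-2\xi$ and $\Gamma_H\ge-\beta-\xi$. So (12) holds again.

In both constructions, (12) bounds $h_t$ below by a positive constant, and $\Gamma_B$ is bounded on $S$. Hence (3) holds for a sufficiently steep linear $\alpha$. ∎

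**Remark 2.** A RA-CBF with margin $m$ does more than bound the risk: it also shows that no attack with expected fuel below $m$ can force failure. Theorem 1 says that this extra robustness is the only obstruction to finding one.

For nondegenerate noise, the second part of Theorem 1 is exact. Moreover, the memory in $I_L$ then adds nothing to what can be certified.

**Theorem 2.** *Suppose $S$ is connected and $\sigma\sigma^\top\succeq cI$ for some $c>0$. Then the supremum of the margins of static RA-CBFs, over all controllers, is $\sup_kF_{\rm mean}(k)$. Under a fixed feedback $k$, it is $F_{\rm mean}(k)$.*

*Proof.* Theorem 1 gives the lower bounds. Conversely, let a static $H$ satisfy (4) under some controller. The function $\Lambda(x)=\max_{u\in\mathcal U}\Gamma_H(x,u)$ is continuous.

By Girsanov's theorem, the law of $x$ on $[0,T]$ is equivalent to that of the driftless diffusion $dx=\sigma(x)dw$. By the support theorem for nondegenerate diffusions [14], this law charges every uniform neighborhood of every continuous path from $x_0$. So (4) implies
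$$H(x_0)+\int_0^T\Lambda(\varphi_t)\,dt\ge m$$
for every continuous path $\varphi$ in $S$ starting at $x_0$. Choose paths that move quickly to a given point of $S$ and stay there. Together with (4) at $t=0$, this gives
$$H(x_0)-\beta T\ge m,\qquad\beta:=\max\big(0,-\min\nolimits_{\bar S}\Lambda\big).\tag{13}$$

Fix $\xi>0$. Each point of $\bar S$ has a neighborhood on which one constant input achieves $\Gamma_H\ge-\beta-\xi$. Since $\mathcal U$ is convex and $\Gamma_H$ is affine in $u$, a finite smooth partition of unity yields a feedback $k$ with $\Gamma_H\ge-\beta-\xi$ on $\bar S$.

For an attack on $k$ with $\mathbb E\theta\le T$, the first inequality in (11) and (13) give $\mathbb EH(y_{\theta'})\ge m-\xi T-J$. As in Theorem 1, it follows that $F_{\rm mean}(k)\ge m-\xi T$. This proves the first claim. For the second, apply the first with $(f,g)$ replaced by $(b,0)$. ∎

To reduce conservatism, [1] multiplies the risk bounds of nested sets. We show next that one barrier always does better, even if the stages use unrelated barriers.

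**Theorem 3.** *Fix a feedback $k$ and open sets $S_1,\dots,S_l=S$, where $l\ge2$, $x_0\in S_1$ and $\bar S_{i-1}\subset S_i$. Suppose $B_i$ is a RA-CBF for $S_i$, with constants $\eta_i$ and $m_i$, from every initial state in $\partial S_{i-1}$ (from $x_0$ if $i=1$). Then every positive $m<\sum_im_i$ is the margin of a single, possibly time-varying, RA-CBF for $S$. In particular, one barrier certifies a risk strictly below $\prod_i\Psi(m_i)$.*

*Proof.* Consider an attack with $\theta\le T$. Let $\tau_0=0$, and let $\tau_i$ be the exit time of $y$ from $S_i$. By the strong Markov property of $x$ and the equivalence of laws, (4) holds for the $i$-th barrier along $y$ restarted at $\tau_{i-1}$, up to time $\tau_i\wedge T$.

Apply the argument of (11) on the event $\{\tau_{i-1}\le\theta\}$, using $\mathrm{dist}(\cdot,S_i^c)\le d$. For each $\xi>0$ there is a $\lambda$, independent of the attack, with
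$$\mathbb E\int_{\tau_{i-1}\wedge\theta}^{\tau_i\wedge\theta}|v|\,dt\ge m_iP(\tau_{i-1}\le\theta)-\xi-\lambda\,\mathbb Ed(y_\theta).$$
Moreover, $P(\tau_{i-1}>\theta)\le\mathbb Ed(y_\theta)/\mathrm{dist}(\bar S_{l-1},S^c)$. Summing over $i$ gives $F_{\rm sure}\ge\sum_im_i$, and Theorem 1 supplies the barrier.

Finally, $\Psi$ is strictly log-concave with $\Psi(0)=1$, so $\Psi(\sum_im_i)<\prod_i\Psi(m_i)$. ∎

For example, the collision constraints in [1] use the stage risks $0.05$, $0.15$, $0.4$, $0.5$ and $0.6$, whose product is $9\times10^{-4}$. If stages with these risks satisfy the hypotheses of Theorem 3, then $\sum_im_i\approx5.44\sqrt T$, and one barrier certifies a risk below $6\times10^{-8}$.

We now compare the best certificate with the true risk. Let $\dot\varphi=b(\varphi)+\sigma(\varphi)v$ with $\varphi_0=x_0$, for bounded deterministic $v$ on $[0,T]$. For $i=1,2$, define
$$D_i(\delta)=\inf\{\|v\|_i:\min\nolimits_{t\le T}d(\varphi_t)\le\delta\},\qquad D_i=\inf\{\|v\|_i:\varphi\text{ leaves }\bar S\text{ by time }T\}.$$
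Call the exit problem *regular* if $\lim_{\delta\downarrow0}D_i(\delta)=D_i\in(0,\infty)$ for $i=1,2$. This says that approaching the boundary costs as much as crossing it.

**Theorem 4.** *Fix a feedback with a regular exit problem, and replace $\sigma$ by $\varepsilon\sigma$ in (1). Let $\rho_\varepsilon$ be the risk and $\rho^*_\varepsilon$ the infimum of the certified risks. Then*
$$\varepsilon^2\log\rho_\varepsilon\to-\frac{D_2^2}{2},\qquad\varepsilon^2\log\rho^*_\varepsilon\to-\frac{D_1^2}{2T}\qquad(\varepsilon\downarrow0).$$
*Thus RA-CBFs capture exactly the fraction $D_1^2/(TD_2^2)\le1$ of the risk exponent.*

*Proof.* The Freidlin–Wentzell theorem for bounded Lipschitz coefficients [15, Thm. 5.6.7] gives a large deviation principle on $C[0,T]$. The rate of a path is the least value of $\frac12\|v\|_2^2$ among $v\in L^2$ generating it. Apply the upper bound to the closed set of paths that leave $S$, and the lower bound to the open set of paths that leave $\bar S$. Bounded functions are dense in $L^2$ and $\varphi$ depends continuously on $v$, so regularity gives the first limit.

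Let $F_\varepsilon$ be the value of $F_{\rm sure}$ at noise level $\varepsilon$. Since $\log\Psi(m)\sim-m^2/(2T)$, Theorem 1 reduces the second limit to $\varepsilon F_\varepsilon\to D_1$.

Suppose $v$ drives $\varphi$ out of $\bar S$. Under $P^{v/\varepsilon}$, the state converges uniformly to $\varphi$ in probability, so $P^{v/\varepsilon}(\tau\le T)>\Psi(1)$ for small $\varepsilon$. By Lemma 1, every margin is then at most $\|v\|_1/\varepsilon+1$. Theorem 1 gives $\limsup\varepsilon F_\varepsilon\le D_1$.

Conversely, choose attacks with $\theta\le T$, $J\le F_\varepsilon+1$, $\mathbb Ed(y_\theta)\le\varepsilon$, and $v=0$ after $\theta$. Let $\varphi$ be driven pathwise by $\varepsilon v$, whose expected $L^1$ norm is bounded by the previous paragraph. Lemma 2, with $\varepsilon v$ in place of $v$, $\nu=\varepsilon$ and $Z=y-\varphi$, shows that $d(\varphi_\theta)\to0$ in probability. For each $\delta>0$,
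$$\varepsilon J\ge D_1(\delta)\,P\big(d(\varphi_\theta)\le\delta\big)\to D_1(\delta).$$
Hence $\liminf\varepsilon F_\varepsilon\ge D_1$. The bound $D_1^2\le TD_2^2$ is the Cauchy–Schwarz inequality. ∎

**Remark 3.** Let $dx=-\lambda x\,dt+\varepsilon\,dw$ on $S=(-1,1)$, with $x_0=0$ and $\lambda>0$. Hölder's inequality gives $D_1=1$ and $D_2^2=2\lambda/(1-e^{-2\lambda T})$. A stronger restoring force therefore improves the true exponent without bound and leaves the best certified exponent unchanged.

The loss can be traced to a single step: bounding $\int_0^T|L_\sigma B|^2dt$ by $\eta^2T$. To avoid that step, add a second integrator that holds the remaining variance,
$$\dot Q=-|L_\sigma B|^2,\qquad Q_0=V>0.$$
Let the barrier depend on $Q\in(0,V]$ as well, so that $\gamma=B(0,x_0,V)$ and $\Gamma_B$ includes the term $\partial_QB\,\dot Q$. Replace (2) by the requirement that, almost surely for $t\le T\wedge\tau$,
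$$Q_t>0,\qquad I_L(t)\le1-\gamma-\sqrt{2V}\,\mathrm{erf}^{-1}(1-\rho_d).\tag{14}$$

**Theorem 5.** *Condition (14) implies $\rho\le\rho_d$. Conversely, for every feedback and every $\rho_d\in(\rho,1)$, there are $V>0$ and a barrier $B(t,x,Q)$ satisfying (14).*

*Proof.* Under (14), the martingale part of $B$ has quadratic variation at most $V$ on $[0,T\wedge\tau]$. Exit requires it to reach $\sqrt{2V}\,\mathrm{erf}^{-1}(1-\rho_d)$. The time-change argument of Lemma 1 gives $\rho\le\rho_d$.

For the converse, choose $a\in(1-\rho_d,1-\rho)$. We have $\min_{t\le T}d(x_t)>0$ on $\{\tau>T\}$. So there is a Lipschitz $\psi\ge0$, compactly supported in $S$, with $\max\psi<1$ and $\mathbb E\min_{t\le T}\psi(x_t)\ge a$. Then (6) holds in case (a) for attacks with $v=0$. Let $H$ be given by Lemma 3, with $\xi<(1-\max\psi)/2$.

We use the Gaussian quantile transform, familiar from isoperimetry [16]. The function $\Theta=\sqrt2\,\mathrm{erf}^{-1}$ satisfies $\Theta''=\Theta\,(\Theta')^2$. Set
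$$B(t,x,Q)=1-\sqrt Q\;\Theta\big(H(t,x)\big),$$
with $V$ small enough that $B\ge0$. Then $\dot Q=-Q\,\Theta'(H)^2|L_\sigma H|^2$, so $0<Q_t\le V$.

The term of $\Gamma_B$ due to $\dot Q$ cancels the Itô correction:
$$\Gamma_B=-\sqrt Q\,\Big[\Theta'\,\Gamma_H+\tfrac12\big(\Theta''-\Theta(\Theta')^2\big)|L_\sigma H|^2\Big]=-\sqrt Q\,\Theta'\,\Gamma_H\le C\xi\sqrt V,$$
where $C=\Theta'\big((1+\max\psi)/2\big)$. Hence
$$1-\gamma-I_L(t)\ge\sqrt V\big(\Theta(a-\xi)-C\xi T\big).$$
For small $\xi$, the right side exceeds $\sqrt V\,\Theta(1-\rho_d)$, which is (14). ∎

## IV. Case Studies

We solve two examples analytically, optimizing over both the barrier and the controller.

### A. Single-Integrator Robot

Let $dx=u\,dt+\sigma\,dw$ in $\mathbb R^n$, with a scalar $\sigma>0$, inputs $|u|\le U$ and $S=\{|x|<R\}$. Define $\mathcal T$ by
$$\mathcal T(0)=0,\qquad\mathcal T'(r)=\frac{2r}{\sigma^2}\int_0^1t^{n-1}\exp\big(2Ur(1-t)/\sigma^2\big)\,dt .$$
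The derivative $\mathcal T'$ is increasing, $\mathcal T(|x|)$ is $C^2$, and
$$\tfrac{\sigma^2}2\mathcal T''+\Big(\tfrac{\sigma^2(n-1)}{2r}-U\Big)\mathcal T'=1 .\tag{15}$$

**Proposition 1.** *Let $r_*$ solve $\mathcal T(r_*)=\mathcal T(|x_0|)+T$. The supremum of the margins of static RA-CBFs, over all controllers, is $(R-r_*)_+/\sigma$.*

*Proof.* Given a static $H$ with margin $m$, take $\beta$, $\xi$ and $k$ from the proof of Theorem 2. By (15), the generator of $\mathcal T(|x|)$ is at least $1$ for every input. The state therefore reaches radius $r_*\wedge R$ in mean time at most $T$. At that radius $H\le(R-r_*)_+/\sigma$, because $|\nabla H|\le1/\sigma$. Dynkin's formula and (13) give $m-\xi T\le(R-r_*)_+/\sigma$, and $\xi$ is arbitrary.

Conversely, let $r_*<R$ and $j=\mathcal T'/\mathcal T'(r_*)$. Let $\mu$ be a smooth, concave, nondecreasing function that approximates $\min(1,\cdot)$ uniformly from below and equals the identity near zero. Put
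$$H(x)=\frac1\sigma\int_{|x|}^R\mu(j(r))\,dr .$$
Then $H\in C^2$ and $|L_\sigma H|\le1$. Concavity gives $\mu'(j)\le\mu(j)/j\le1$. Since $j'\ge0$, (15) yields
$$-\sigma\max_u\Gamma_H=\tfrac{\sigma^2}2\mu'(j)j'+\Big(\tfrac{\sigma^2(n-1)}{2r}-U\Big)\mu(j)\le\frac{\mu(j)}{j\,\mathcal T'(r_*)}\le\frac1{\mathcal T'(r_*)} .$$
The partition of unity from Theorem 2 now gives feedbacks with margins arbitrarily close to $H(x_0)-T/(\sigma\mathcal T'(r_*))$. As $\mu\to\min(1,\cdot)$, this quantity tends to $(R-r_*)/\sigma$. ∎

The matching attack waits until the robot reaches radius $r_*$ and then kicks it out. For $U=0$, we have $r_*=(|x_0|^2+n\sigma^2T)^{1/2}$, and the limiting barrier is quadratic inside this radius and linear outside.

In Example 1, the best static margin therefore lies between $97.626$ and $97.632$ for every input set containing the origin. Changing the barrier gains about $14$ units of margin. The actuator, however strong, contributes less than $0.005$.

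The two fuels can differ. If $U=0$, $x_0=0$ and $n\sigma^2T\ge R^2$, then no static RA-CBF exists, so $F_{\rm mean}=0$. But $|y_\theta-x_\theta|\le\sigma\int_0^\theta|v|\,dt$, so $F_{\rm sure}\ge\mathbb E\min_{t\le T}d(x_t)/\sigma>0$.

### B. Emergency Braking

Let $x=(p,\dot p,\dots,p^{(n-1)})$, with
$$dp^{(n-1)}=u\,dt+\varepsilon\,dw,\qquad|u|\le U,\qquad S=\{p<1,\ |x|<R\}.$$
Let $\ell(t)$ be the clearance $1-p_t$ of the noise-free motion under full braking $u=-U$. Assume that $\ell(t)\ge\ell(T)>0$ on $[0,T]$. For $n=2$, this describes a car that is still approaching an obstacle at time $T$.

**Proposition 2.** *Let $R$ be fixed and sufficiently large. Let $\rho^{\rm opt}_\varepsilon$ be the infimum of the risk over all controllers. Let $\rho^{\rm cert}_\varepsilon$ be the infimum of the certified risk over all controllers and all RA-CBFs, including time-varying ones. Then*
$$\rho^{\rm cert}_\varepsilon=\big(\rho^{\rm opt}_\varepsilon\big)^{\frac1{2n-1}+o(1)}\qquad(\varepsilon\downarrow0).$$

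*Proof.* Let $\phi(s)=s^{n-1}/(n-1)!$, and first take $k\equiv-U$. A disturbance $v$ displaces $p_t$ by $\int_0^t\phi(t-s)v_s\,ds$. It displaces the whole state by at most a constant times $\|v\|_1$, so for large $R$ the constraint $|x|<R$ does not affect the minimal efforts. Hölder's inequality is sharp, so the exit problem is regular, with
$$D_1=\ell(T)/\phi(T),\qquad D_2=\ell(T)/\|\phi\|_2 .$$
Since $\|\phi\|_2^2=T\phi(T)^2/(2n-1)$, Theorem 4 gives the ratio $1/(2n-1)$ for this feedback.

It remains to show that no controller improves either exponent. Because $u\ge-U$ and $\phi\ge0$, the event
$$E=\Big\{\varepsilon\int_0^T\phi(T-s)\,dw_s\ge\ell(T)\Big\}$$
implies $\tau\le T$ under every controller. The Gaussian tail gives $\varepsilon^2\log P(E)\to-D_2^2/2$, which settles the true risk.

If $\int_0^T\phi(T-s)v_s\,ds>\ell(T)$, then $P^{v/\varepsilon}(E)\to1$. For small $\varepsilon$, Lemma 1 then bounds every margin, under every controller, by $\|v\|_1/\varepsilon+1$. Taking $\|v\|_1$ close to $D_1$ settles the certified risk. ∎

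For a car with acceleration noise, the best RA-CBF thus certifies only the cube root of the attainable risk, on the logarithmic scale. No redesign of the barrier within Definition 1 changes this, whereas the variance budget of Theorem 5 recovers the full exponent.

## V. Conclusion

Under a Lipschitz feedback, the best margin of a time-varying RA-CBF equals the adversary's minimum expected fuel. With nondegenerate noise and a connected safe set, static barriers obey the same formula with a mean deadline. The formula shows that a cascade can be replaced by one better barrier, and it quantifies the loss that a variance budget removes.

Two questions remain open. For static barriers under degenerate noise, we have shown only that the best margin lies between $F_{\rm mean}$ and $F_{\rm sure}$. Also, our general constructions use value functions, so we give no efficient method for computing near-optimal barriers in high dimension.
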